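# Minimax Rates for the Location Function in Left Truncated Location-Scale Regression with a Rough Scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the model $Y=m(X)+\sigma(X)\epsilon$ on $[0,1]^d$ under left truncation, where the location $m$ is an L-functional with a bounded score function. We ask how smooth the scale must be for the location to be estimable at the usual rate. We take $m$ to be $\beta$-Hölder and $\sigma$ to be $\gamma$-Hölder with $\gamma\le1$. The design density is bounded above and below, and the error has an unknown, compactly supported $C^3$ density that is positive at zero. At every covariate value, the truncation variable lies below the support of $Y$ with probability bounded away from zero. For every score function other than that of the mean, the minimax uniform rate is
$$(\log n/n)^{\beta/(2\beta+d)}+n^{-4\gamma/(4\gamma+d)}.$$
For the mean, the second term is absent. An explicit estimator attains this rate by quantile regression at a level learned from close pairs of observations. For $d=1$, $\gamma<1$ and the same scores, the kernel L-estimator cannot do better in the worst case than $n^{-2\gamma/(4\gamma+1)}$, the square root of the second term.

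*Keywords:* heteroscedasticity; L-functional; location-scale regression; minimax rate; random left truncation.

## 1. Introduction

When the spread of a response changes with a covariate, a standard description is the location-scale model
$$Y=m(X)+\sigma(X)\epsilon, \tag{1}$$
with $\epsilon$ independent of $X$. The function $m$ is defined only after $\epsilon$ has been centred. With incomplete data the centring is often done by an L-functional, such as a trimmed mean, as in Van Keilegom and Akritas (1999) for censored responses.

Aliouche, Sadki, and Benseradj (2026) carried this approach over to random left truncation (Woodroofe 1985), where a unit is recorded only if $Y\ge T$. They obtained the usual uniform rate for a kernel L-estimator of $m$ when the joint density of $(X,Y)$ is twice continuously differentiable. In their simulations, this estimator does much better than the Nadaraya–Watson estimator under heteroscedasticity.

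Their smoothness assumption bears on $\sigma$ as much as on $m$. In mean regression the scale does not affect the rate; see Efromovich (2013), and Zhao and Yang (2023) for mean and quantile regression in model (1). We ask whether this remains true for other L-functionals.

The reverse question, the effect of a rough mean on estimation of the variance, was answered by Wang, Brown, Cai, and Levine (2008) for fixed designs and by Shen, Gao, Witten, and Han (2020) for random designs. Aronow and Lopatto (2026) treat rough multivariate designs. For one-sided trimmed means, Olma (2021) uses an orthogonal moment, so that the error in a preliminary quantile curve enters quadratically. Escanciano and Gazzei (2026) give related corrections for functionals of conditional distributions. With a $\gamma$-smooth nuisance function, a quadratic remainder has order $n^{-2\gamma/(2\gamma+d)}$. Local second-order methods give the better rate
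$$e_n^+=n^{-1/(1+d/(2\beta)+d/(4\gamma))} \tag{2}$$
for variance functions (Shen et al. 2020, with $d=1$) and for conditional treatment effects (Kennedy, Balakrishnan, Robins, and Wasserman 2024).

Under the assumptions of Section 3, which include bounded errors and $\gamma\le1$, we show that the mean is the only L-functional with a bounded score that is unaffected by a rough scale. For every other one the exact price is $n^{-4\gamma/(4\gamma+d)}$, which is smaller than both rates above. The gain over (2) comes from the independence of $\epsilon$ and $X$, which the kernel estimator does not use. For one covariate and $\beta=2$, the usual rate is attainable if and only if $\gamma\ge1/6$, while the kernel L-estimator misses it for every $\gamma<1$. As far as we know, these results are also new without truncation.

Section 2 describes the model and the estimators, and Section 3 states the assumptions and results. The proofs are in Section 4, followed by a discussion in Section 5.

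## 2. Model and estimators

Let $X$ have density $v$ on $\Omega=[0,1]^d$. Let $\epsilon$ have distribution function (df) $F$ and be independent of $(X,T)$. The truncation variable may depend on $X$. We write $\mathbb P$ for the population law and observe $n$ independent triples $(X_i,Y_i,T_i)$ from $\mathbf P=\mathbb P(\cdot\mid Y\ge T)$. The supremum norm is denoted by $\|\cdot\|$.

Let $J\ge0$ be a bounded score function with $\int_0^1J=1$, and put $L(u)=\int_0^uJ$. For a df $H$ with bounded support, define
$$\mu_J(H)=\int_0^1H^{-1}J,\qquad s_J^2(H)=\int_0^1(H^{-1})^2J-\mu_J^2(H).$$
These are the mean and variance of the df $L\circ H$. In particular,
$$\mu_J(H_1)-\mu_J(H_2)=-\int\{L(H_1(y))-L(H_2(y))\}\,dy, \tag{3}$$
and both $\mu_J$ and $s_J^2$ are Lipschitz in $\|\cdot\|$ over df's supported in a fixed bounded interval. We normalise by $\mu_J(F)=0$ and $s_J(F)=1$, so that $m$ and $\sigma$ are the conditional L-location and L-scale.

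For $d=1$, the estimator of Aliouche et al. (2026) is
$$\hat m_{\rm ker}(x)=\mu_J\big(\hat F(\cdot|x)\big),\qquad 
\hat F(y|x)=\frac{\sum_i k\big(\frac{x-X_i}{h_n}\big)K_0\big(\frac{y-Y_i}{h_n}\big)/G_n(Y_i)}{\sum_i k\big(\frac{x-X_i}{h_n}\big)/G_n(Y_i)}.$$
Here $G_n$ is the Lynden-Bell estimator of the df $G$ of $T$, $k$ is a bounded density with compact support, and $K_0$ is a centred df with compact support.

Our estimator starts from the identity
$$\mathbb P(Y\le m(X)\mid X)=\tau,\qquad \tau:=F(0).$$
Whatever $\sigma$ is, $m$ is therefore a conditional quantile curve, and the difficulty lies in estimating the single number $\tau$. Given smoothness indices $\beta$ and $\gamma$, set
$$r_n=\Big(\frac{\log n}n\Big)^{\frac\beta{2\beta+d}},\quad \rho_n=\Big(\frac{\log n}n\Big)^{\frac\gamma{2\gamma+d}},\quad e_n=n^{-\frac{4\gamma}{4\gamma+d}},\quad \gamma^*=\frac{\beta d}{4(\beta+d)}.$$
If $\gamma>\gamma^*$, the procedure is run with $\gamma^*$ in place of $\gamma$. The *$a$-grid* is the partition of $\Omega$ into $\lceil1/a\rceil^d$ equal cubes $I$, with centres $x_I$.

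**Step 1.** Let $\hat t=\min_{i\le n/2}Y_i$. Among the remaining observations, keep those with $T_i\le\hat t$. Split them by index into four equal blocks $D_0,\dots,D_3$, dropping at most three observations.

**Step 2.** On each cube of the $\rho_n^{1/\gamma}$-grid, apply $\mu_J$ and $s_J$ to the empirical df of the responses from $D_0$. This gives piecewise constant estimators $\tilde m_0$ and $\tilde\sigma$.

**Step 3.** For $0<t<1$, define $\hat q_t$ on each cube $I$ of the $r_n^{1/\beta}$-grid as a polynomial $p$ of degree less than $\beta$ that minimises
$$\sum_{i\in D_0,\,X_i\in I}(Y_i-p(X_i))\big(t-\mathbb 1\{Y_i\le p(X_i)\}\big).$$

**Step 4.** Carry out the following for $j=1,2,3$. From each cube $I$ of the $e_n^{1/(2\gamma)}$-grid that contains at least two points of $D_j$, take the first two. Compute their residuals $R,R'$ by the formula $(Y-\tilde m_{j-1}(X))/\tilde\sigma(x_I)$. Let $\langle\cdot\rangle$ denote the average over these pairs, each taken in both orders. Put $\hat H(y)=\langle\mathbb 1\{R\le y\}\rangle$ and
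$$\hat u_0=\hat u_1=1,\qquad \hat u_2=\frac{\langle R^2R'^2\rangle}{\langle R^2\rangle^2},\qquad \hat u_3=\hat u_2\,\frac{\langle R^4R'^2\rangle}{\langle R^4\rangle\langle R^2\rangle}.$$
For $j=1$, let $\check F=\hat H$. For $j=2,3$, let $w_a=1+a\rho_n$ and
$$\check F(y)=\sum_{a=0}^3c_a\hat H\big(y/\sqrt{w_a}\big),\quad\text{where}\quad\sum_{a=0}^3c_aw_a^i=\frac1{\hat u_i},\quad i=0,\dots,3. \tag{4}$$
Then set
$$\hat F_j(y)=\min\Big\{1,\sup_{z\le y}\check F(z)\Big\},\qquad \hat\tau_j=\hat F_j\big(\mu_J(\hat F_j)\big),\qquad\tilde m_j=\hat q_{\hat\tau_j}.$$

The estimator is $\hat m=\tilde m_3$. If any quantity above is undefined, we put $\hat m=0$.

**Remark 1.** The pooled residuals are approximately a scale mixture of the error law. The pairs estimate the first three moments of the mixing variable, and (4) removes their effect. Step 3 is the estimator of Chaudhuri (1991). Close pairs were used for variance estimation by Müller, Schick, and Wefelmeyer (2003). Recovering a mixing law from replicates goes back to Kotlarski (1967), and correcting a distribution for small noise to Chesher (1991).

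## 3. Assumptions and main results

Let $\mathcal H(\beta,M)$ be the usual Hölder ball on $\Omega$, for the maximum norm on $\mathbb R^d$: derivatives of order less than $\beta$ are bounded by $M$, and those of the highest such order are Hölder with constant $M$. Fix $\beta>0$, $0<\gamma\le1$ and $M\ge1$.

**(A1)** $1/M\le v\le M$ on $\Omega$.

**(A2)** $m\in\mathcal H(\beta,M)$, $\sigma\in\mathcal H(\gamma,M)$ and $\sigma\ge1/M$.

**(A3)** $F$ belongs to the class $\mathcal F(M)$ of df's such that $\mu_J(F)=0$, $s_J(F)=1$, and the density $f\in C^3(\mathbb R)$ vanishes outside $[-M,M]$, with $\max_{0\le i\le3}\|f^{(i)}\|\le M$ and $f(0)\ge1/M$.

**(A4)** For some unknown $t_0$, we have $Y\ge t_0$ and $\mathbb P(T\le t_0\mid X)\ge1/M$, $\mathbb P$-almost surely.

Let $\mathcal P$ be the class of models satisfying (A1)–(A4). The notation $Z_n=O_P(a_n)$ is always uniform over the class:
$$\lim_{C\to\infty}\limsup_n\sup_{\mathcal P}\mathbf P(|Z_n|>Ca_n)=0.$$

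**Remark 2.** Aliouche et al. (2026) take $T$ independent of $(X,Y)$, with a support that begins strictly below that of $Y$. Assumption (A4) is a quantitative form of this condition, and it allows $T$ and $Y$ to be only conditionally independent given $X$. No smoothness of $v$ is required.

### 3.1. Examples of L-functionals under scale mixing

Let $F_t$ be the df of $e^{tS}\epsilon$, where $S$ is uniform on $[-1,1]$ and independent of $\epsilon$. Define
$$B_J(F)=-\int y^2f'(y)J(F(y))\,dy.$$

**Proposition 1.**

*(a) If $F\in\mathcal F(M)$, then $\mu_J(F_t)=B_J(F)\,t^2/6+o(t^2)$ as $t\to0$.*

*(b) If $J$ is not a.e. constant, there is a df $F$ with $B_J(F)\ne0$ that belongs to $\mathcal F(M)$ for all large $M$. Its density can be taken $C^\infty$ and positive exactly on a bounded interval.*

Integration by parts and $\mu_J(F)=0$ give the following values.

1. **Mean.** If $J\equiv1$, then $B_J(F)=0$ for every $F$.
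2. **One-sided trimmed mean.** Let $J=b^{-1}\mathbb 1_{[0,b)}$ with $0<b<1$, the score used in the numerical work of Aliouche et al. (2026). Then $B_J(F)=-q^2f(q)/b$, where $q=F^{-1}(b)>0$. This is nonzero whenever $f(q)>0$.
3. **Two-sided trimmed mean.** Let $J=(1-2a)^{-1}\mathbb 1_{[a,1-a]}$, $q_1=F^{-1}(a)$ and $q_2=F^{-1}(1-a)$. Then $B_J(F)=\{q_1^2f(q_1)-q_2^2f(q_2)\}/(1-2a)$.

### 3.2. The minimax uniform rate

**Theorem 1.** *Under (A1)–(A4), $\|\hat m-m\|=O_P(r_n+e_n)$.*

In the lower bounds, "$M$ large" means $M\ge M_0$ for a constant $M_0$ that depends only on $J$. Infima are over all estimators.

**Theorem 2.** *Suppose that $J$ is not a.e. constant and $M$ is large.*

*(a) There is $c>0$ such that*
$$\liminf_n\inf_{\breve m}\sup_{\mathcal P}\mathbf P\big(\|\breve m-m\|\ge c(r_n+e_n)\big)\ge1/3 .$$
*This holds even if $X$ is uniform and $T$ is independent of $(X,Y)$, with any known df satisfying $G(1)\ge1/M$.*

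*(b) If $\sigma$ is only required to be continuous with values in $[1/M,M]$, the same bound holds with $1$ in place of $r_n+e_n$. No estimator is then uniformly consistent.*

For a nonconstant score, the rate $r_n$ of Stone (1982) is thus attainable exactly when $\gamma\ge\gamma^*$, that is, when
$$\frac1\gamma\le\frac4\beta+\frac4d .$$

**Remark 3.** If $\beta\le4$ or $d\le4$, then $\gamma^*<1$ and the restriction $\gamma\le1$ loses nothing. Smoother scales are Lipschitz, so Theorem 1 gives the rate $r_n$, and the lower bound $r_n$ is proved with constant $\sigma$.

### 3.3. The kernel estimator and the role of independence

**Theorem 3.** *Let $d=1$, $\gamma<1$ and $x_0\in(0,1)$. Suppose that $J$ is not a.e. constant and $M$ is large. For any deterministic bandwidths with $h_n\to0$ and $nh_n\to\infty$, there is $c>0$ such that*
$$\liminf_n\sup_{\mathcal P}\mathbf P\Big(|\hat m_{\rm ker}(x_0)-m(x_0)|\ge c\big\{h_n^{2\gamma}+(nh_n)^{-1/2}\big\}\Big)\ge1/3 .$$
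*The supremum may be restricted to models with $T$ independent of $(X,Y)$. The quantity in braces is at least $n^{-2\gamma/(4\gamma+1)}$.*

This does not conflict with the theorems of Aliouche et al. (2026), whose assumptions exclude rough scales.

Next we let the error law vary smoothly with $x$. Let $\mathcal P^+$ consist of the models satisfying (A1), (A2) and (A4), with $T$ independent of $(X,Y)$, in which the conditional df $F_\epsilon(\cdot|x)$ of the error lies in $\mathcal F(M)$ for each $x$, and $F_\epsilon(y|\cdot)\in\mathcal H(\beta,M)$ for each $y$.

**Theorem 4.** *Suppose that $J$ is piecewise $C^\infty$ and not a.e. constant, $M$ is large, and $\gamma<\beta d/(4\beta+2d)$. For each interior point $x_0$ of $\Omega$, there is $c>0$ such that*
$$\liminf_n\inf_{\breve m}\sup_{\mathcal P^+}\mathbf P\big(|\breve m(x_0)-m(x_0)|\ge c\,e_n^+\big)\ge1/3 .$$

In this range $e_n^+$ exceeds $r_n+e_n$ by a power of $n$, so independence of $\epsilon$ and $X$ changes the exponent.

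### 3.4. Classical regression as the exceptional case

For completeness we record the standard bound for the mean in the present setting.

**Proposition 2.** *Let $J\equiv1$, and let $\hat m_{\rm LS}$ be obtained by using least squares in Step 3. Then $\|\hat m_{\rm LS}-m\|=O_P(r_n)$ under (A1)–(A4), even if $\sigma$ is only measurable with values in $[1/M,M]$.*

Together with Theorem 2, this characterises the mean.

**Corollary 1.** *For large $M$, the rate $r_n$ is attainable over $\mathcal P$ for every $\gamma\in(0,1]$ if and only if $J=1$ a.e.*

Table 1: Exponent $a$ in the rate $n^{-a}$, ignoring logarithms, for $d=1$ and $\beta=2$. The last three columns refer to a trimmed mean.

| $\gamma$ | Mean | Minimax over $\mathcal P$ | Minimax over $\mathcal P^+$ | $\hat m_{\rm ker}$ |
|---|---|---|---|---|
| 1/10 | 2/5 | 2/7 | at most 4/15 | at most 1/7 |
| 1/6 | 2/5 | 2/5 | at most 4/11 | at most 1/5 |
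| 1/2 | 2/5 | 2/5 | at most 2/5 | at most 1/3 |

## 4. Proofs

The positive constants $c$ and $C$ may change from line to line. They do not depend on $n$ or on the member of the class. We write $\rho=\rho_n$.

### 4.1. Upper bounds

The Hölder balls are nested, and $e_n\le r_n$ for large $n$ when $\gamma=\gamma^*$. We may therefore assume that $\gamma\le\gamma^*$. Then $4\gamma<\min(\beta,d)$, and comparing exponents gives
$$\rho^4=o(e_n),\qquad e_n+r_n=o(\rho^3). \tag{5}$$

**Lemma 1.** *It suffices to prove Theorem 1 and Proposition 2 when $D_0,\dots,D_3$ are independent untruncated samples from (1), with a common size in $[n/(17M),n]$ and a design density in $[M^{-2},M^2]$.*

*Proof.* Condition on $\hat t$, which is at least $t_0$, and let $\mathbb Q=\mathbb P(\cdot\mid T\le\hat t)$. Under $\mathbb Q$, the pair $(X,Y)$ follows (1) with the same $m$, $\sigma$ and $F$. Its design density lies in $[M^{-2},M^2]$ by (A1) and (A4). Each observation in the second half is retained with probability at least $1/M$, so the block size is as stated with probability tending to one.

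Given their indices, the retained triples are independent with law $\mathbb Q(\cdot\mid Y\ge T)$. Let $F^\star$ be the df of $Y$ under $\mathbf P$, which is continuous. Conditional independence of $Y$ and $T$ given $X$ yields
$$F^\star(t)\ge\mathbb P(Y\le t,\,T\le t_0)\ge\mathbb P(Y\le t)/M.$$
Hence $\mathbb Q(Y<T)\le M^2F^\star(\hat t)$. This is $O_P(1/n)$, because $F^\star(\hat t)$ is the minimum of $\lfloor n/2\rfloor$ independent uniform variables. The density of the retained sample with respect to the corresponding power of $\mathbb Q$ is thus at most $\{1-\mathbb Q(Y<T)\}^{-n}=O_P(1)$. Uniform $O_P$ bounds under $\mathbb Q$ therefore transfer to the retained sample. □

For the rest of this subsection we work in the setting of Lemma 1.

**Lemma 2.** *With probability tending to one uniformly, the following hold.*

*(a) $\|\tilde m_0-m\|+\|\tilde\sigma-\sigma\|\le C\rho$.*

*(b) $\|\hat q_t-m\|\le C(|t-\tau|+r_n)$, simultaneously for all $t$ with $|t-\tau|\le c$.*

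*Proof.* (a) By Chernoff's inequality, with probability tending to one every cube $I$ of Step 2 contains at least $c\rho^{-2}\log n$ points. By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, each empirical df is then within $C\rho$ of the df of $Y$ given $X\in I$. Both $m$ and $\sigma$ are $\gamma$-Hölder, so this df is within $C\rho$ of $F((\cdot-m(x))/\sigma(x))$ for every $x\in I$. The claim follows from the Lipschitz property of $\mu_J$ and $s_J^2$, and from $\sigma\ge1/M$.

(b) For a cube $I$ of Step 3, let $P_I$ be the law of $(X,Y)$ given $X\in I$. Let $\hat P_I$ be its empirical version, based on $n_I$ points, and let $\|\cdot\|_I$ be the supremum norm on $I$. All polynomials below have degree less than $\beta$, and $D$ is the dimension of their space.

With probability tending to one, $n_I\ge cr_n^{-2}\log n$ and
$$\big|(\hat P_I-P_I)\big[g(X)(\mathbb 1\{Y\le p(X)\}-t)\big]\big|\le Cr_n\|g\|_I \tag{6}$$
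for all $I$, all $t\in[0,1]$ and all polynomials $p,g$. To see this, rescale $I$ to the unit cube and expand $g$ in monomials, whose coefficients are at most $C\|g\|_I$. Apply the Vapnik–Chervonenkis inequality to each monomial times the indicators of the VC class $\{y\le p(x)\}$, and take a union bound over cubes.

Let $p_0$ be the Taylor polynomial of $m$ at $x_I$, so that $\|m-p_0\|_I\le Cr_n$, and take $g=\hat q_t-p_0$. Almost surely, no polynomial interpolates more than $D$ observations. Optimality of $\hat q_t$ in the directions $\pm g$ thus gives
$$\big|\hat P_I\big[g(X)(\mathbb 1\{Y\le\hat q_t(X)\}-t)\big]\big|\le2D\|g\|_I/n_I.$$
Combining this with (6) and the Lipschitz continuity of $F$, we obtain
$$P_I\big[g\{F(g/\sigma)-F(0)\}\big]\le C(|t-\tau|+r_n)\|g\|_I .$$
By (A3), $f(y)\ge1/(2M)$ for $|y|\le1/(2M^2)$. The integrand is therefore at least $c|g|\min(|g|,1)\ge cg^2/\max(1,\|g\|_I)$. Moreover $P_I[g^2]\ge c\|g\|_I^2$, by equivalence of norms and the bounds on the design density. Hence $\min(\|g\|_I,1)\le C(|t-\tau|+r_n)$, which proves (b). □

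**Lemma 3.** *Fix $j\in\{1,2,3\}$ and $C_0>0$. Condition on $D_0,\dots,D_{j-1}$, and suppose that $\|\tilde\sigma-\sigma\|\le C_0\rho$ and $\|\tilde m_{j-1}-m\|\le C_0\rho^j$. Then, uniformly over such preliminary estimators,*
$$\hat\tau_j-\tau=O_P(\eta),\qquad\eta:=e_n+\rho^{j+1}.$$

*Proof.* **Number of pairs.** Let $\ell=e_n^{1/(2\gamma)}$, so that $n\ell^d\to0$ and $n^2\ell^d=e_n^{-2}$. Each cube contains two or more points with probability at least $c(n\ell^d)^2$. These events are negatively correlated, because multinomial counts are negatively associated. By Chebyshev's inequality, there are at least $ce_n^{-2}$ pairs with probability tending to one. We condition on a design of $D_j$ with this property.

**Reduction to a scale mixture.** Write $R=\lambda(\epsilon+b)$, where
$$\lambda=\sigma(X)/\tilde\sigma(x_I),\qquad b=\{m(X)-\tilde m_{j-1}(X)\}/\sigma(X).$$
Put $\theta=(\lambda,b)$, and let $\theta'$ be its value for the other member of the pair. Then
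$$|\lambda-1|\le C\rho,\qquad|b|\le C\rho^j,\qquad|\theta-\theta'|^2\le C(\ell^{2\gamma}+\rho^{2j})\le C\eta.$$
Let $\phi$ and $\psi$ be bounded near $(1,0)$ together with their first two derivatives. Since each pair is counted in both orders,
$$\langle\phi(\theta)\psi(\theta')\rangle-\langle\phi(\theta)\psi(\theta)\rangle=-\tfrac12\big\langle\{\phi(\theta)-\phi(\theta')\}\{\psi(\theta)-\psi(\theta')\}\big\rangle=O(\eta). \tag{7}$$
With $\bar b=\langle b\rangle$, we also have $\phi(\lambda,b)-\phi(\lambda,\bar b)=(b-\bar b)\{\partial_b\phi(1,0)+O(\rho)\}$. The leading term averages to zero, so
$$\langle\phi(\lambda,b)\rangle=\langle\phi(\lambda,\bar b)\rangle+O(\eta). \tag{8}$$

Set $\kappa=\langle\lambda^2\rangle^{1/2}$, $U=\lambda^2/\kappa^2$ and $u_i=\langle U^i\rangle$. Then $u_0=u_1=1$ and $|U-1|\le C\rho$. Let $F_Z$ be the df of $Z=\kappa(\epsilon+\bar b)$, and put $\Phi_y(t)=F_Z(y/\sqrt t)$.

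We apply (7) and (8) to $F(y/\lambda-b)$, to $\lambda^{2i}E(\epsilon+b)^{2i}$, and to products of the latter. The derivative bounds are uniform in $y$ because $f$ has compact support. Uniformly in $y$, and for $i=1,2$, this gives
$$\begin{aligned}\hat H(y)&=\langle\Phi_y(U)\rangle+O_P(\eta),\\ \langle R^{2i}\rangle&=u_i\,EZ^{2i}+O_P(\eta),\\ \langle R^{2i}R'^2\rangle&=u_{i+1}\,EZ^{2i}\,EZ^2+O_P(\eta).\end{aligned}\tag{9}$$
Here we used that each statistic differs from its conditional expectation by $O_P(e_n)$. For the moments, this holds because the pairs are independent and bounded. For $\hat H$, which is an empirical df of independent variables, it follows from symmetrisation and the maximal inequality for Rademacher sums.

Since $f\le M$, the moments $EZ^2$ and $EZ^4$ are bounded away from zero. Hence
$$\hat u_i=u_i+O_P(\eta),\qquad i=0,\dots,3. \tag{10}$$

**Removal of the mixture.** We claim that $\|\check F-F_Z\|=O_P(\eta)$. By (A3), the first four derivatives of $\Phi_y$ are bounded on $[1/2,2]$, uniformly in $y$. For $j=1$, the claim follows from (9), because $u_1=1$ gives $\langle\Phi_y(U)\rangle=F_Z(y)+O(\rho^2)$.

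Let $j\ge2$, so that $\eta=O(\rho^3)$ by (5). We first bound the coefficients in (4). For $i=0,1,2,3$, the sums $\sum_ac_a(a\rho)^i$ equal
$$1,\qquad0,\qquad\frac1{\hat u_2}-1,\qquad\frac1{\hat u_3}-\frac3{\hat u_2}+2 .$$
Put $\nu_i=\langle(U-1)^i\rangle=O(\rho^i)$. Then $u_2=1+\nu_2$ and $u_3=1+3\nu_2+\nu_3$. By (10), the third sum is $O_P(\rho^2)$, and the fourth is $-\nu_3+O(\rho^4)+O_P(\eta)=O_P(\rho^3)$. Thus $\sum_ac_aa^i=O_P(1)$ for $i\le3$. Inverting this fixed Vandermonde system gives $c_a=O_P(1)$.

It now follows from (9) that $\check F(y)=\sum_ac_a\langle\Phi_y(Uw_a)\rangle+O_P(\eta)$, uniformly in $y$. By (4) and (10),
$$\sum_ac_a\langle(Uw_a)^i\rangle=u_i/\hat u_i=1+O_P(\eta),\qquad i\le3.$$
So $\sum_ac_a=1$, and $\sum_ac_a\langle(Uw_a-1)^i\rangle=O_P(\eta)$ for $i=1,2,3$. A third-order Taylor expansion of $\Phi_y$ at $1$ gives $\|\check F-F_Z\|=O_P(\eta+\rho^4)=O_P(\eta)$, as claimed.

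**The level.** Since $F_Z$ is a df, $\|\hat F_j-F_Z\|\le\|\check F-F_Z\|$. Both $\hat F_j$ and $F_Z$ are df's supported in a fixed bounded interval, and $F_Z$ is Lipschitz. By (3),
$$\hat\tau_j=F_Z(\mu_J(F_Z))+O_P(\eta).$$
Finally, $\mu_J(F_Z)=\kappa\bar b$ and $F_Z(\kappa\bar b)=F(0)=\tau$. □

**Proof of Theorem 1.** Start from Lemma 2(a), and apply Lemma 3 and Lemma 2(b) alternately. By (5), the errors of $\tilde m_1$, $\tilde m_2$ and $\tilde m_3$ are successively $O_P(\rho^2)$, $O_P(\rho^3)$ and $O_P(r_n+e_n+\rho^4)=O_P(r_n+e_n)$. □

**Proof of Proposition 2.** Lemma 1 does not use smoothness of $\sigma$. Now $E\epsilon=0$, and we use the notation of Lemma 2(b). Hoeffding's inequality, applied to monomials, shows that with probability tending to one
$$\hat P_I[g^2]\ge c\|g\|_I^2,\qquad|\hat P_I[g\,(Y-p_0)]|\le Cr_n\|g\|_I$$
for all $I$ and all polynomials $g$. For $g=\hat m_{\rm LS}-p_0$, the normal equations give $\hat P_I[g^2]=\hat P_I[g\,(Y-p_0)]$. Hence $\|g\|_I\le Cr_n$. □

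### 4.2. Lower bounds

**Proof of Proposition 1.** (a) Uniformly in $y$,
$$F_t(y)=EF(ye^{-tS})=F(y)+\frac{t^2}6\{yf(y)+y^2f'(y)\}+O(t^4).$$
The quotient $t^{-2}\{L(F_t(y))-L(F(y))\}$ is bounded and vanishes outside a bounded interval. Where $f(y)=0$ we also have $f'(y)=0$, so the quotient tends to zero. On $\{f>0\}$, the map $F$ is a local diffeomorphism, so $L'(F(y))=J(F(y))$ for almost every $y$. There the quotient tends to $J(F)(yf+y^2f')/6$. The result follows from (3), dominated convergence and $\int yfJ(F)\,dy=0$.

(b) Choose $A=(a_1,a_2)$, with $0<a_1<a_2<1$, such that $J$ is not a.e. constant on $A$ and $\int_AJ<1$. Such an interval exists, since a function that is a.e. constant on all short intervals is a.e. constant.

There is a $C^\infty$ function $\omega$, positive on $A$ and zero elsewhere, with $\int\omega'J\ne0$. Indeed, some $\psi\in C_c^\infty(A)$ has $\int\psi'J\ne0$, and a small multiple of $\psi$ can be added to any first choice of $\omega$.

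Take a $C^\infty$ density $f_0$ that is positive exactly on a bounded interval. Let $\varphi$ be its composition with its own quantile function, and note that $\int_0^1|\varphi'|=\int|f_0'|<\infty$. For $K\ge0$, define $Q_K$ by
$$Q_K'=1/(\varphi+K\omega),\qquad\int_0^1Q_KJ=0 .$$
Then $Q_K$ is the quantile function of a density that is positive exactly on a bounded interval containing $0$. This density is $C^\infty$, because near each endpoint it is a translate of $f_0$. A change of variable shows that its coefficient $B_J$ equals
$$B_K=-\int_0^1Q_K^2(\varphi'+K\omega')J .$$
As $K\to\infty$, $Q_K$ converges uniformly to a function that is constant on $A$, with value
$$q=\int_0^{a_1}\frac L\varphi-\int_{a_2}^1\frac{1-L}\varphi .$$
Since $\int_AJ<1$, one of the two integrands is positive on some interval. By adding a smooth bump to $\varphi$ there if necessary, we may assume that $q\ne0$. Then $B_K/K\to-q^2\int\omega'J\ne0$. Take $K$ large and rescale the law so that $s_J=1$. This multiplies $B_K$ by a positive number. □

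From now on, $F$ is as in Proposition 1(b), $M\ge8$ is so large that $F\in\mathcal F(M/8)$, $X$ is uniform, and $m_0=M/2$. All the models below have $Y>1$, so (A4) holds whenever $G(1)\ge1/M$.

By simulating $T$, an untruncated sample of size $\lceil2Mn\rceil$ yields a truncated sample of size $n$, except on an event of probability $o(1)$. It therefore suffices to prove Theorems 2 and 4 for untruncated samples. We also use the inequality $f'^2\le2\|f''\|f$, valid for nonnegative $C^2$ functions on $\mathbb R$. It shows that $\sqrt f$ is Lipschitz.

We compare a mixture of rough-scale models with a single model, as do Wang et al. (2008) and Shen et al. (2020) for rough means. The next lemma makes the laws of one observation agree exactly under a uniform design.

**Lemma 4.** *Let $1/\ell$ be an integer. There is a random function $S:\Omega\to[-1,1]$ with the following properties.*

*(i) $S(x)$ is uniform on $[-1,1]$ for every $x$.*

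*(ii) Every realisation is $C/\ell$-Lipschitz.*

*(iii) There are independent variables attached to the vertices of the $\ell$-grid such that, on each cube, $S$ depends only on those at its vertices.*

*Proof.* Attach independent uniform variables on $[0,1]$ to the vertices, and let $W$ be their multilinear interpolation. It is $d/\ell$-Lipschitz. At each $x$, some interpolation weight is at least $2^{-d}$, so the df $\Psi_x$ of $W(x)$ is $2^d$-Lipschitz. These two facts give $\|\Psi_x-\Psi_{x'}\|\le2^dd\,|x-x'|/\ell$. Take $S(x)=2\Psi_x(W(x))-1$. □

**Lemma 5.** *Let $\delta\le1$, and let $t:\Omega\to[0,\delta]$ be measurable and vanish outside $N$ cubes of the $\ell$-grid. Let $\Pi_0$ be the law of $n$ independent pairs in which $Y-m_0$ has df $F_{t(x)}$ given $X=x$. Let $\Pi_1$ be the law obtained by drawing $S$ as in Lemma 4, and then $n$ independent pairs from $Y=m_0+e^{t(X)S(X)}\epsilon$. Then*
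$$1+\chi^2(\Pi_1,\Pi_0)\le\exp(Cn^2\delta^4N\ell^{2d}).$$

*Proof.* Let $f_s(y)=e^{-s}f(ye^{-s})$, and let $p_t$ be the density of $F_t$, which is the average of $f_s$ over $|s|\le t$. We first show that
$$(f_s(y)-p_t(y))^2\le Ct^2p_t(y),\qquad|s|\le t\le1. \tag{11}$$
The case $t=0$ is trivial. The map $s\mapsto\sqrt{f_s(y)}$ is Lipschitz on $[-1,1]$, uniformly in $y$. Fix $y$, let $a$ be the maximum of this map over $[-t,t]$, and put $a'=\min(a,t)$. Then $|f_s(y)-p_t(y)|\le Caa'$. The map is at least $a/2$ on a subinterval of $[-t,t]$ of length $ca'$, so $p_t(y)\ge ca^2a'/t$. These two bounds give (11).

Let $S'$ be an independent copy of $S$. With $t=t(x)$, put
$$g(x)=\int_{\{p_t>0\}}\frac{(f_{tS(x)}-p_t)(f_{tS'(x)}-p_t)}{p_t}\,dy .$$
The range of integration is bounded, so (11) gives $|g|\le C\delta^2$. Lemma 4(i) gives $Eg(x)=0$. Expanding the squared likelihood ratio, we obtain
$$1+\chi^2(\Pi_1,\Pi_0)=E\Big(1+\int_\Omega g\Big)^n\le E\exp\Big(n\sum_I\int_Ig\Big).$$
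Sort the cubes into $2^d$ classes by the parities of their coordinates. Cubes in one class share no vertex, so their integrals $\int_Ig$ are independent. These integrals are centred and bounded by $C\delta^2\ell^d$, and all but $N$ vanish. Hölder's inequality across classes and Hoeffding's lemma within classes complete the proof. □

**Proof of Theorem 2.** *The term $e_n$.* Apply Lemma 5 with $\ell\asymp n^{-2/(4\gamma+d)}$, $N=\ell^{-d}$ and $t\equiv\delta=c_1\ell^\gamma$. Each component of $\Pi_1$ has $m\equiv m_0$ and $\sigma=e^{\delta S}$, with
$$|\sigma(x)-\sigma(x')|\le C\delta\min(1,|x-x'|/\ell)\le Cc_1|x-x'|^\gamma .$$
It therefore belongs to $\mathcal P$ when $c_1$ is small.

The law $\Pi_0$ comes from the homoscedastic model with $m\equiv m_0+\mu_J(F_\delta)$ and $\sigma\equiv s_J(F_\delta)$. Its error density is $y\mapsto s_J(F_\delta)\,p_\delta(\mu_J(F_\delta)+s_J(F_\delta)y)$. Since $\mu_J(F_\delta)\to0$, $s_J(F_\delta)\to1$ and $F\in\mathcal F(M/8)$, this model also belongs to $\mathcal P$ for small $\delta$.

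By Proposition 1, the two location functions differ by at least $c\delta^2\asymp e_n$. On the other hand, $n^2\delta^4\ell^d\le Cc_1^4$. For small $c_1$, the total variation distance between $\Pi_0$ and $\Pi_1$ is thus at most $1/4$. By Le Cam's argument, every estimator errs by at least half the separation, with probability at least $3/8$, under some member of $\mathcal P$.

*The term $r_n$.* This is the argument of Stone (1982), written with Hellinger affinities because $f$ has compact support. Let $\phi$ be a $C^\infty$ function supported in $(-1/2,1/2)^d$, with $0\le\phi\le1=\phi(0)$. Let $h$ be the side of the $r_n^{1/\beta}$-grid. Take $\sigma\equiv1$ and
$$m=m_0+c_2r_n\sum_I\zeta_I\,\phi\big((\cdot-x_I)/h\big),$$
where the $\zeta_I$ are independent and uniform on $\{0,1\}$. These models lie in $\mathcal P$ for small $c_2$.

With probability tending to one, each cube contains at most $Cr_n^{-2}\log n$ design points. Given such a design, the cubes are independent experiments. Since $\sqrt f$ is Lipschitz, the affinity between $\zeta_I=0$ and $\zeta_I=1$ is at least $1-Cc_2^2r_n^2$ per observation. The Bayes error for $\zeta_I$ is at least one quarter of the squared total affinity, and hence at least $n^{-Cc_2^2}/4$.

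The probability of recovering every $\zeta_I$ is therefore at most $\exp(-h^{-d}n^{-Cc_2^2}/4)$, which tends to zero for small $c_2$. An estimator with uniform error below $c_2r_n/2$ would recover them all. Using the larger of the two lower bounds for each $n$ proves (a).

For (b), repeat the first construction with a small fixed $\delta$ such that $\mu_J(F_\delta)\neq0$, and with $\ell=n^{-3}$. The separation is then constant, while $\chi^2(\Pi_1,\Pi_0)\to0$. □

**Proof of Theorem 3.** Let $T$ be uniform on $[0,1]$ and independent of $(X,Y)$. No unit is then truncated, and $G_n(Y_i)=1$ for all $i$. Write $h=h_n$, and let $\mathcal K$ be the df of $k$. Take $m\equiv m_0$ and
$$\sigma(x)=\exp\big[\delta\{2\mathcal K((x_0-x)/h)-1\}\big],\qquad\delta=c_1h^\gamma.$$
This model belongs to $\mathcal P$ for small $c_1$. Under the kernel weight at $x_0$, the variable $\log\sigma(X)$ is exactly uniform on $[-\delta,\delta]$.

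After division by $nh$, the denominator of $\hat F(y|x_0)$ has mean $1$ for large $n$. The numerator has mean
$$\int F_\delta(y-m_0-hz)\,dK_0(z)=F_\delta(y-m_0)+O(h^2).$$
Both variances are $O(1/(nh))$, uniformly in $y$. We integrate over the bounded support in (3), and use Proposition 1 and $h^2=o(\delta^2)$, to obtain
$$\hat m_{\rm ker}(x_0)-m_0=\{B_J(F)/6+o(1)\}\delta^2+O_P\big((nh)^{-1/2}\big).$$
This proves the bound along those $n$ for which $h^{2\gamma}\ge C_1(nh)^{-1/2}$, where $C_1$ is a large constant.

For the other $n$, take $\sigma\equiv1$ and compare $m\equiv m_0$ with $m\equiv m_0+c_2(nh)^{-1/2}$. The estimator uses a response only when its covariate lies within $Ch$ of $x_0$. With all other responses deleted, the squared Hellinger distance between the two models is at most $Cc_2^2/n$ per observation. For small $c_2$, Le Cam's argument gives an error of at least $c(nh)^{-1/2}$, with probability at least $3/8$, under one of the two models. □

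**Proof of Theorem 4.** Apply Lemma 5 with
$$t(x)=\delta\phi((x-x_0)/h),\qquad\delta=c_1(e_n^+)^{1/2},\qquad h=(e_n^+)^{1/\beta},\qquad\ell\asymp(e_n^+)^{1/(2\gamma)},$$
where $\phi$ is the bump function used above. Since $2\gamma<\beta$, we have $\ell=o(h)$ and $N\le C(h/\ell)^d$. By (2), $n^2\delta^4N\ell^{2d}\le Cc_1^4$. As before, the components of $\Pi_1$ belong to $\mathcal P^+$ for small $c_1$.

Under $\Pi_0$, the location, scale and error df at $x$ are
$$m_0+\mu_J(F_t),\qquad s_J(F_t),\qquad F_t\big(\mu_J(F_t)+s_J(F_t)y\big),$$
evaluated at $t=t(x)$. These are even functions of $t$, and they are $C^\infty$ near zero, uniformly in $y$. To check smoothness, write the first two moments of $L\circ F_t$ as integrals of $L(F_t(y))$ and $yL(F_t(y))$ over a bounded interval. Split these integrals where $F_t$ crosses a break point of $J$. The crossing points are smooth in $t$ by the implicit function theorem, since $f$ is positive there.

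Each of the three functions thus equals its value at zero plus $t^2$ times a smooth function. After composition with $t(x)$, its nonconstant part has $\beta$-Hölder norm $O(\delta^2h^{-\beta})=O(c_1^2)$. Hence the model defining $\Pi_0$ belongs to $\mathcal P^+$ for small $c_1$. The locations at $x_0$ differ by $|\mu_J(F_\delta)|\asymp e_n^+$, and Le Cam's argument completes the proof. □

## 5. Conclusion and discussion

When the scale is rougher than the location, the score function is more than a normalisation. Under (A1)–(A4), every bounded score except that of the mean incurs the additional term $n^{-4\gamma/(4\gamma+d)}$. This term is the cost of learning one number, the quantile level at which the location curve lies. Under (A4), truncation affects only the constants, even when $T$ depends on $X$.

The results concern rates. The estimator discards observations and requires $\beta$ and $\gamma$, and we make no claim about its finite-sample performance. Unbounded errors are not covered. The lower bound $e_n$ is proved near laws with $B_J(F)\ne0$, so it says nothing about subclasses such as symmetric errors with symmetric trimming. We have not determined the rate for $\gamma>1$ when $\gamma^*>1$, which requires both $\beta>4$ and $d>4$, nor whether the bound of Theorem 4 is attained.
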